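# The Worst Generalization Error of Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**— We ask how far the generalization error of the MLE of a linear neural network can exceed the regular value $\sigma^2S/N$, where $S$ is the effective number of parameters. The noise is normal, the number of data $N$ tends to infinity, and the target is any realizable one, possibly depending on $N$. For real networks, the largest ratio over all targets and all numbers of hidden and output units tends to $5/2$ as the number of inputs grows. For complex networks, the ratio is below $5/2$ at every size. The same value was known as a large scale limit with the number of hidden units fixed.

## I. INTRODUCTION

In a regular statistical model, the generalization error of the maximum likelihood estimator (MLE) is asymptotically the same for all targets. Fukumizu [1] showed that a linear neural network (LNN) behaves differently. He calculated the error for the zero target and found it larger than the regular value. He also observed an increase for small nonzero targets, and proposed the zero target as an approximation to them. This raises a question. Is the zero target the worst one, and if not, how large can the error be?

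The MLE is a truncated singular value decomposition, for which two kinds of results are known. Bounds valid at every size give the correct order, but not the constant ([2], [3]). Even the sharp deterministic inequality of Luo, Han and Zhang [4] gives five times the error for the zero target, which can be close to ten times the regular value. On the other hand, Gavish and Donoho [5], using [6], obtained the limiting error of a large matrix whose rank and scaled singular values are fixed. Its maximum for square matrices is $5/2$ times the regular value. That analysis does not cover a given finite size, nor the large scale networks of [1], whose hidden layer grows with the others.

We show that no choice of the hidden layer or of the target is asymptotically worse than this. We first prove an inequality without any error term for complex networks of every size, and then transfer it to real networks with a relative error that vanishes uniformly. The method also gives a formula for the error of targets that are well separated from the overrealizable ones.

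## II. STATISTICAL PRELIMINARIES

### A. Linear neural networks

A LNN with $L$ inputs, $H$ hidden units and $M$ outputs computes $\mathbf x\mapsto BA\mathbf x$. We assume $1\le H<M\le L$, since $H=M$ gives ordinary linear regression. We put
$$a=L-H,\qquad b=M-H,\qquad S=H(L+M-H)=LM-ab.$$
The data are $N$ independent samples of $\mathbf y=C\mathbf x+\text{noise}$. Here $\operatorname{rank}C\le H$, and the noise is $N(0,\sigma^2I_M)$ and independent of $\mathbf x$.

Let $\Sigma=E[\mathbf x\mathbf x^T]$ be positive definite, and let $\Sigma_N$ be its sample version. We assume that the largest eigenvalue of $\Sigma\Sigma_N^{-1}$ has expectation tending to one, as it does for normal inputs. The generalization error of the MLE is
$$E_{gen}=E\|(\hat B\hat A-C)\Sigma^{1/2}\|^2,$$
where $\|\cdot\|$ is the Frobenius norm.

### B. Generalization error – reduction to a matrix problem –

Let $[W]_H$ be the best approximation of $W$ of rank at most $H$. For an $M\times L$ matrix $\Theta$ of rank at most $H$, define
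$$R(\Theta)=E\|[\Theta+Z]_H-\Theta\|^2,\qquad R_{\max}=\sup_\Theta R(\Theta),\tag{1}$$
where $Z$ has independent $N(0,1)$ elements.

**Proposition 1.** As $N\to\infty$, we have $(N/\sigma^2)\sup_CE_{gen}\to R_{\max}$. For the almost overrealizable target $C=\sigma\Theta(N\Sigma)^{-1/2}$, we have $(N/\sigma^2)E_{gen}\to R(\Theta)$.

*Proof.* The MLE is $\sigma[\Theta_N+Z]_H(N\Sigma_N)^{-1/2}$, where $\Theta_N=C(N\Sigma_N)^{1/2}/\sigma$ and $Z$ is independent of the inputs ([1], Proposition 1). Given the inputs, the error multiplied by $N/\sigma^2$ therefore lies between $R(\Theta_N)$ times the smallest and the largest eigenvalue of $\Sigma\Sigma_N^{-1}$. Both eigenvalues tend to one in mean. The loss in eq.(1) is at most $4\|Z\|^2$, so $R$ is bounded and continuous. Both assertions follow. ∎

For complex networks, we define $R_{\mathbb C}(\Theta)$ by eq.(1) with complex $\Theta$ and standard complex normal noise, $E|Z_{ij}|^2=1$.

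We will use an auxiliary function. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $WW^*$, where $W=\Theta+Z$, and put
$$G(\Theta)=E[\lambda_1+\dots+\lambda_H]-\|\Theta\|^2=LM-E[\lambda_{H+1}+\dots+\lambda_M].\tag{2}$$
For $\tau>0$,
$$\tau^2G(\Theta/\tau)=E\max_{\operatorname{rank}X\le H}\{2\tau\operatorname{Re}\operatorname{tr}Z^*(X-\Theta)-\|X-\Theta\|^2\}.\tag{3}$$
This is a convex function of $\tau$. The maximizer $[\Theta+\tau Z]_H$ is almost surely unique, and differentiation gives
$$\frac{d}{d\tau}\{\tau G(\Theta/\tau)\}=R(\Theta/\tau).\tag{4}$$
The same statements hold for $G_{\mathbb C}$ and $R_{\mathbb C}$.

### C. The zero target is never the worst

**Proposition 2.** The zero target is a strict local minimum of $R$:
$$R(\Theta)=R(0)+\Big(1-\frac{R(0)}{LM}\Big)\|\Theta\|^2+O(\|\Theta\|^4).$$

*Proof.* Put $f(W)=\|[W]_H\|^2$ and
$$g(\Theta)=Ef(\Theta+Z)=E\big[f(Z)e^{\operatorname{tr}Z^T\Theta-\|\Theta\|^2/2}\big].$$
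Orthogonal invariance and homogeneity of $f$ give
$$E[f(Z)(\operatorname{tr}Z^T\Theta)^2]=\frac{\|\Theta\|^2}{LM}E[f(Z)\|Z\|^2]=\frac{LM+2}{LM}R(0)\|\Theta\|^2.$$
Hence the even analytic function $g$ equals $R(0)(1+\|\Theta\|^2/LM)+O(\|\Theta\|^4)$. Since $\nabla f(W)=2[W]_H$, we have $R=g-\operatorname{tr}\Theta^T\nabla g+\|\Theta\|^2$, which gives the expansion. Finally, $R(0)<LM$ because $H<M$. ∎

## III. GENERALIZATION ERROR FOR THE WORST TARGET

### A. General results

Let $s_1\ge\dots\ge s_H\ge0$ be the leading singular values of $\Theta$. We use the notations
$$J_0=Hb\sqrt{a/M},\qquad J(\Theta)=ab\sum_{k=1}^Hs_k^{-2},\qquad \kappa=\min\{J_0,J(\Theta)\},$$
$$\rho(\Theta)=S+2\kappa+\min\{\kappa,\|\Theta\|^2\},$$
where $J=\infty$ if $s_H=0$. Since $J_0\le H\sqrt{ab}\le H(a+b)/2<S/2$, we have
$$\rho(\Theta)\le S+3J_0<\tfrac52S.\tag{5}$$

**Theorem 1.** For complex networks of every size and every $\Theta$ of rank at most $H$,
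$$R_{\mathbb C}(\Theta)\le\rho(\Theta)<\tfrac52S.$$

**Theorem 2.** Let $\ell=\log(eM/H)$ and $\gamma=(\ell/L)^{1/4}$. For real networks of every size and every $\Theta$ of rank at most $H$,
$$R(\Theta)\le\rho(\Theta)+140\gamma S.$$

Note that $\gamma\le1$, and that $\gamma\to0$ as $L\to\infty$, uniformly in $M$ and $H$.

**Corollary.** For real networks,
$$\lim_{L\to\infty}\ \max_{H<M\le L}\frac{R_{\max}}S=\frac52.\tag{6}$$
If $H$ is fixed and $M/L\to\alpha\in(0,1]$, then $R_{\max}/S\to1+3\sqrt\alpha/(1+\alpha)$. The constant $5/2$ in Theorem 1 cannot be lowered.

### B. Networks with complex weights

We prove Theorem 1. From now on the indices $k,k'$ run over $1,\dots,H$, the indices $l,l'$ over $H+1,\dots,M$, and $i,j$ over both ranges.

Write $W=UDV^*$, where $U$ and $V$ are unitary and $D$ has diagonal elements $w_i=\sqrt{\lambda_i}$. Put
$$\Xi=U^*\Theta V,\qquad \mathcal E=2\sum_iw_i\operatorname{Re}\Xi_{ii}.$$
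The likelihood ratio of $\Theta$ against zero is $e^{\mathcal E-\|\Theta\|^2}$. We can therefore generate $W$ by drawing $(\lambda,U,V)$ with a density proportional to
$$e^{\mathcal E}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{a-b}e^{-\lambda_i}\tag{7}$$
with respect to the Lebesgue and Haar measures. Let $m(\lambda)$ be the Haar average of $e^{\mathcal E}$, and let $\langle\cdot\rangle$ be the conditional expectation given $\lambda$. Define
$$q_i=\lambda_i\,\partial_i\log m=w_i\langle\operatorname{Re}\Xi_{ii}\rangle,\qquad t_{kl}=\frac{\lambda_l}{\lambda_k-\lambda_l},$$
$$T_k=\sum_lt_{kl},\qquad T_l=\sum_kt_{kl},\qquad T=\sum_{k,l}t_{kl},$$
$$K=E[T],\qquad Q=E\sum_lq_l.$$
The quantity $Q$ measures the part of the target that is lost in the discarded singular components. The first lemma bounds it by $K$. This is where the rank of the target is used.

**Lemma 1.** We have $0\le q_l\le q_k$ and $q_l\le T_l$. In particular, $0\le Q\le K$.

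*Proof.* The function $m$ is convex and even in each $w_i$, so $q_i\ge0$.

For skew-Hermitian $\Omega$, the curves $Ue^{-t\Omega}$ and $Ve^{t\Omega}$ define vector fields $\mathcal L$ and $\mathcal R$ that preserve the Haar measures. Extend them complex linearly in $\Omega$, and take $\Omega=e_le_k^T$ of the appropriate size. Then
$$\mathcal LU^*=\Omega U^*,\quad \mathcal LU=-U\Omega,\quad \mathcal RV=V\Omega,\quad \mathcal RV^*=-\Omega V^*,$$
and consequently
$$\mathcal L\mathcal E=w_l\Xi_{kl}-w_k\overline{\Xi_{lk}},\qquad \mathcal R\mathcal E=w_k\Xi_{kl}-w_l\overline{\Xi_{lk}}.$$
Integration by parts along $w_k\mathcal R-w_l\mathcal L$ gives
$$(\lambda_k-\lambda_l)\langle\varphi\,\Xi_{kl}\rangle=\langle(w_l\mathcal L-w_k\mathcal R)\varphi\rangle\tag{8}$$
for every Lipschitz function $\varphi(U,V)$. For $\varphi=\overline{\Xi_{kl}}$ we have $\mathcal L\varphi=-\overline{\Xi_{ll}}$ and $\mathcal R\varphi=-\overline{\Xi_{kk}}$. Hence
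$$q_k-q_l=(\lambda_k-\lambda_l)\langle|\Xi_{kl}|^2\rangle\ge0.$$

Next write $\Theta=U_0\Theta_0$, where $U_0$ has $H$ orthonormal columns. Fix $l$. Let $F$ be the top $H\times H$ block of $U^*U_0$, let $y$ be the $l$th row of $U^*U_0$, and put $\xi=\Theta_0Ve_l$. Then $\Xi_{kl}=(F\xi)_k$ and $\Xi_{ll}=y\xi$. Moreover,
$$\mathcal Ly=e_k^TF,\qquad \mathcal LF=0,\qquad \mathcal LF^*=-y^*e_k^T.\tag{9}$$
For $\varepsilon>0$, put $\Gamma=(FF^*+\varepsilon I)^{-1}$ and $\varphi_k=(yF^*\Gamma)_k$. We have $\mathcal R\varphi_k=0$. Eq.(9) and the identity $I-F^*\Gamma F=\varepsilon(F^*F+\varepsilon I)^{-1}$ give
$$\mathcal L\varphi_k=(FF^*\Gamma)_{kk}-\varepsilon\,y(F^*F+\varepsilon I)^{-1}y^*\,\Gamma_{kk}\le1.$$
Multiply eq.(8) by $w_l/(\lambda_k-\lambda_l)$ and sum over $k$. We obtain
$$w_l\langle yF^*\Gamma F\xi\rangle=\sum_kt_{kl}\langle\mathcal L\varphi_k\rangle\le T_l.$$
Since $F$ is almost surely invertible, the contraction $F^*\Gamma F$ tends to $I$ as $\varepsilon\to0$. The left side thus tends to $q_l$. ∎

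The next lemma consists of two integrations by parts in the eigenvalues. The first is a complex form of the known formula for the degrees of freedom of reduced rank regression ([7], [8]). The second is a loop equation, in the sense of random matrix theory, with poles at the retained eigenvalues.

**Lemma 2.** We have
$$R_{\mathbb C}=S+2K+Q,\qquad G_{\mathbb C}=S+2K-Q,\tag{10}$$
$$Q\le\|\Theta\|^2,\qquad E[T^2]\le J_0^2.\tag{11}$$

*Proof.* For a vector field $v(\lambda)$, eq.(7) gives
$$E\Big[\sum_i\Big(\partial_iv_i+\frac{a-b+q_i-\lambda_i}{\lambda_i}v_i\Big)+\sum_{i\ne j}\frac{v_i-v_j}{\lambda_i-\lambda_j}\Big]=0,\tag{12}$$
provided that there is no boundary term. In the two fields below, $v_i$ contains the factor $\lambda_i$, and the poles at $\lambda_k=\lambda_l$ are at most simple. The density has a double zero on each wall $\lambda_i=\lambda_j$ and decays exponentially. So eq.(12) applies to both.

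First take $v_k=\lambda_k$ and $v_l=0$. Then
$$E\sum_k(\lambda_k-q_k)=H+H(a-b)+H(H-1)+2(Hb+K)=S+2K.$$
We also have $E\sum_iq_i=E\operatorname{Re}\operatorname{tr}W^*\Theta=\|\Theta\|^2$, which shows $Q\le\|\Theta\|^2$. Eq.(10) follows from eq.(2) and
$$R_{\mathbb C}=E\sum_k(\lambda_k-2q_k)+\|\Theta\|^2.$$

Second, put $c_{kl}=\lambda_k\lambda_l/(\lambda_k-\lambda_l)$ and take
$$v_k=\sum_lc_{kl}=\lambda_kT_k,\qquad v_l=-\sum_kc_{kl}=-\lambda_l(H+T_l).$$
The divided differences within each range are
$$\frac{v_k-v_{k'}}{\lambda_k-\lambda_{k'}}=-\sum_lt_{kl}t_{k'l},\qquad \frac{v_l-v_{l'}}{\lambda_l-\lambda_{l'}}=-\sum_k(1+t_{kl})(1+t_{kl'}).$$
The derivatives $\partial_kv_k$ and $\partial_lv_l$ are the same expressions with equal indices. Together, these terms contribute
$$-\sum_lT_l^2-\sum_k(b+T_k)^2$$
to eq.(12). The pairs with one index in each range contribute
$$2\sum_{k,l}\{T_k(1+t_{kl})+(H+T_l)t_{kl}\}=2(b+H)T+2\sum_kT_k^2+2\sum_lT_l^2.$$
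Since $\sum_iv_i=0$, the remaining terms are
$$-(a-b)Hb+\sum_{k,l}(q_k-q_l)t_{kl}-H\sum_lq_l.$$
Adding the three contributions, we obtain
$$E\Big[\sum_kT_k^2+\sum_lT_l^2+\sum_{k,l}(q_k-q_l)t_{kl}\Big]=H(ab-2K+Q).\tag{13}$$
By Lemma 1, the third sum is nonnegative and the right side is at most $Hab$. By the Cauchy–Schwarz inequality, the first two sums are at least $T^2(1/H+1/b)=T^2M/(Hb)$. This proves eq.(11). ∎

Lemmas 1 and 2 already give $R_{\mathbb C}\le S+3J_0$. To obtain the dependence on the target, let $K(\tau)$ and $Q(\tau)$ be the values for $\Theta/\tau$, and put
$$u(\tau)=2K(\tau)-Q(\tau)=G_{\mathbb C}(\Theta/\tau)-S.$$
Lemma 1 and eq.(2) give $0\le K\le u\le ab$. Eqs.(4) and (10) give $\tau u'=2Q$, and hence
$$(\tau^2u)'=4\tau K,\qquad (u/\tau^2)'=-4(K-Q)/\tau^3\le0.\tag{14}$$

**Lemma 3.** If $s_H>0$, then $u(\tau)/\tau^2\to J(\Theta)$ as $\tau\to0$. Consequently $K(1)\le J(\Theta)$.

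*Proof.* Fix $0<\varepsilon<1/2$. On the event $\|Z\|_{op}\le\varepsilon s_H/\tau$, Weyl's inequality for $\Theta/\tau+Z$ gives
$$(1-2\varepsilon)s_k^2\le\tau^2(\lambda_k-\lambda_l)\le(1+\varepsilon)^2s_k^2.$$
The complement of this event has probability smaller than every power of $\tau$. Its contributions to $E[T]$ and $E\sum_l\lambda_l$ are $o(\tau^2)$, by eq.(11), the bound $\sum_l\lambda_l\le\|Z\|^2$ and the Cauchy–Schwarz inequality.

Since $E\sum_l\lambda_l=ab-u$, we first find $K=O(\tau^2)$, and so $u\to0$. Letting $\varepsilon\to0$, we then find $K/\tau^2\to J$. The first equation of (14) now gives $u/\tau^2\to J$, and the second gives $K(1)\le u(1)\le J$. ∎

*Proof of Theorem 1.* The lemmas give $K\le\kappa$ and $Q\le\min\{\kappa,\|\Theta\|^2\}$. Substitute these in eq.(10). ∎

### C. Large scale real networks

We compare real and complex noise by Gaussian interpolation. The two covariances differ only in a term that turns out to be small. A similar mechanism underlies the comparisons of random matrices in [9].

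**Lemma 4.** For every real $\Theta$ of rank at most $H$,
$$|G(\Theta)-G_{\mathbb C}(\Theta)|\le20H\sqrt{L\ell}\le20\gamma^2S.$$

*Proof.* We smooth the sum of the $H$ largest eigenvalues. For $\eta>0$ and a Hermitian matrix $\Lambda$ with eigenvalues $\lambda_i$, define
$$\Phi(\Lambda)=\max_{0\preceq P\preceq I,\ \operatorname{tr}P=H}\operatorname{tr}\{\Lambda P-\eta P\log P-\eta(I-P)\log(I-P)\}.$$
The entropy term lies between $0$ and $\eta H\ell$, so
$$0\le\Phi(\Lambda)-\sum_k\lambda_k\le\eta H\ell.\tag{15}$$
The maximizer is the gradient of $\Phi$. It commutes with $\Lambda$ and has eigenvalues $p_i=(1+e^{-(\lambda_i-\mu)/\eta})^{-1}$, where $\mu$ is determined by $\sum_ip_i=H$. In an eigenbasis of $\Lambda$, the Hessian is
$$d^2\Phi[X,X]=\sum_{i,j}h_{ij}X_{ij}X_{ji}-\frac{(\sum_ih_{ii}X_{ii})^2}{\sum_ih_{ii}},\tag{16}$$
where $h_{ij}=(p_i-p_j)/(\lambda_i-\lambda_j)$ and $h_{ii}=p_i(1-p_i)/\eta$.

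Let $Z'$ and $Z''$ be independent real standard normal matrices. For $0\le t\le1$, put
$$Z_t=\sqrt{(1+t)/2}\,Z'+\mathrm i\sqrt{(1-t)/2}\,Z'',\qquad W=\Theta+Z_t.$$
Gaussian integration by parts gives
$$\frac d{dt}E\Phi(WW^*)=E\operatorname{Re}\Delta,\qquad \Delta=\sum_{n,n'}\frac{\partial^2\Phi(WW^*)}{\partial W_{nn'}^2},$$
where the derivatives are holomorphic (Wirtinger) derivatives. Each summand is eq.(16) at $X=e_ne_{n'}^TW^*$. If $\mathbf u_i,\mathbf v_i$ are the singular vectors of $W$, then $X_{ij}=\overline{\mathbf u_i(n)}\,w_j\mathbf v_j(n')$. Summation over $n,n'$ yields
$$|\Delta|\le\sum_{i,j}w_iw_jh_{ij}\omega_{ij}+\sum_i\lambda_ih_{ii},\qquad \omega_{ij}=|\mathbf u_i^T\mathbf u_j|\,|\mathbf v_i^T\mathbf v_j|.$$
The symmetric matrix $\omega$ has row sums at most one, by the Cauchy–Schwarz and Bessel inequalities.

For $i\le j$, we have
$$p_i-p_j=p_i(1-p_j)(1-e^{-(\lambda_i-\lambda_j)/\eta}),\qquad w_iw_j\le\lambda_j+\tfrac12(\lambda_i-\lambda_j).$$
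Therefore $w_iw_jh_{ij}\le p_i/2+\lambda_jp_i(1-p_j)/\eta$. Put
$$z_i=p_i\Big(\frac12+\frac{\lambda_{H+1}}\eta\Big)+\mathbf 1_{\{i\le H\}}\frac{\lambda_i(1-p_i)}\eta.$$
Then $w_iw_jh_{ij}\le z_i+z_j$ and $\lambda_ih_{ii}\le z_i$, so that $|\Delta|\le3\sum_iz_i$.

From $\sum_k\lambda_k\le\Phi\le\sum_i\lambda_ip_i+\eta H\ell$ we get $\sum_k\lambda_k(1-p_k)\le H\lambda_{H+1}+\eta H\ell$. Thus
$$|\Delta|\le3H\big(\tfrac12+\ell+2\lambda_{H+1}/\eta\big).$$
Since $\operatorname{rank}\Theta\le H$, we have $\lambda_{H+1}\le\|Z_t\|_{op}^2\le\|Z'\|_{op}^2+\|Z''\|_{op}^2$. The standard bounds $E\|Z'\|_{op}\le2\sqrt L$ and $\operatorname{Var}\|Z'\|_{op}\le1$ give $E\lambda_{H+1}\le9L$. Integrating over $t$ and using eq.(15), we obtain
$$|G-G_{\mathbb C}|\le\eta H\ell+\tfrac92H\ell+54HL/\eta.$$
Take $\eta=7\sqrt{L/\ell}$, and use $\ell\le L$ and $HL\le S$. ∎

Convexity turns this comparison of $G$ into a comparison of the errors.

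**Lemma 5.** For real $\Theta$ of rank at most $H$ and $0<h\le1$,
$$(1-h)\inf_{1-h<\tau\le1}R_{\mathbb C}(\Theta/\tau)-\frac{40\gamma^2S}h\ \le\ R(\Theta)\ \le\ (1+h)\sup_{1\le\tau\le1+h}R_{\mathbb C}(\Theta/\tau)+\frac{120\gamma^2S}h.$$

*Proof.* Let $\psi(\tau)=\tau^2G(\Theta/\tau)$. By eqs.(3) and (4), $\psi$ is convex and $R(\Theta)=\psi'(1)-\psi(1)$. Hence
$$R(\Theta)\le\frac{\psi(1+h)-(1+h)\psi(1)}h=\frac{1+h}h\Big[\tau G(\Theta/\tau)\Big]_{\tau=1}^{1+h}.$$
Replacing $G$ by $G_{\mathbb C}$ costs at most $(1+h)(2+h)\,20\gamma^2S/h$. By eq.(4), the bracket then becomes $\int_1^{1+h}R_{\mathbb C}(\Theta/\tau)\,d\tau$. This proves the upper bound. The lower bound is trivial for $h=1$, and otherwise follows in the same way from the left difference quotient. ∎

*Proof of Theorem 2.* For $\tau\ge1$ we have $\rho(\Theta/\tau)\le\tau^2\rho(\Theta)$. Lemma 5 with $h=\gamma$ and Theorem 1 give
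$$R(\Theta)\le(1+\gamma)^3\rho(\Theta)+120\gamma S.$$
Now use $(1+\gamma)^3\le1+7\gamma$ and eq.(5). ∎

*Proof of the Corollary.* The upper bounds follow from Theorem 2 and eq.(5).

For the lower bounds we use the following known limit ([5], [6]). If $H$ is fixed, $M/L\to\alpha\in(0,1]$, and $s_1^2=\dots=s_H^2=xL$ with $x>\sqrt\alpha$, then almost surely
$$\frac1L\|[\Theta+Z]_H-\Theta\|^2\to H\Big(1+\alpha+\frac{3\alpha}x\Big).$$
Apply Fatou's lemma and let $x\downarrow\sqrt\alpha$. This proves the assertion for fixed $H$, and $\alpha=1$ gives eq.(6).

Finally, Lemma 5 gives $R_{\max}\le(1+\gamma)\sup R_{\mathbb C}+120\gamma S$. A constant below $5/2$ in Theorem 1 would therefore contradict eq.(6). ∎

In the large scale limit of [1], where $M/L\to\alpha$ and $H/M\to\beta$, Theorem 2 gives
$$\limsup\frac{R_{\max}}{LM}\le\beta(1+\alpha-\alpha\beta)+3\beta(1-\beta)\sqrt{\alpha(1-\alpha\beta)}.\tag{17}$$
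The first term is the regular value. The second bounds the excess for all targets at once.

## IV. TARGETS SEPARATED FROM THE OVERREALIZABLE ONES

It was observed in [1] that a small target can require very many data before the regular formula becomes accurate. Theorems 1 and 2 bound the excess by $3J(\Theta)$, up to the stated error in the real case. We now show that this is the actual excess once the target stands above the noise, whatever the number of hidden units.

**Theorem 3.** If $s_H\ge6\sqrt L$, then, with absolute constants in the error terms,
$$R_{\mathbb C}(\Theta)=S+3J(\Theta)+O(1),$$
and, for real $\Theta$,
$$R(\Theta)=S+3J(\Theta)+O(\gamma S).$$

*Proof.* Consider the complex network with target $\Theta/\tau$, where $0<\tau\le6/5$. Put $s=s_H/\tau\ge5\sqrt L$.

Theorem 1 for one hidden unit and the zero target gives $E\|Z\|_{op}\le2\sqrt L$. By Gaussian concentration, the event $\mathcal A=\{\|Z\|_{op}\le0.45s\}$ fails with probability at most $e^{-s^2/400}$.

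We use the notation of Lemma 1. The last $b$ rows of $\Xi$ have operator norm at most $w_{H+1}+\|Z\|_{op}\le2\|Z\|_{op}$. On $\mathcal A$, the last $b$ rows of $U^*U_0$ thus have operator norm at most $0.9$, and so $F^*F\succeq0.19I$.

Let $\chi$ be the piecewise linear function of the smallest singular value of $F$ that equals zero below $0.2$ and one above $0.4$. Apply eq.(8) to $\varphi_{kl}=\chi\,(yF^{-1})_k$, with the field $\mathcal L$ belonging to the pair $(k,l)$. Summation gives
$$E\sum_lw_l\chi\,\Xi_{ll}=E\sum_{k,l}t_{kl}\mathcal L\varphi_{kl}.$$
The derivatives $\mathcal L\varphi_{kl}$ are bounded by an absolute constant. On $\mathcal A$ we have $\chi=1$ and, by eq.(9), $\mathcal L\varphi_{kl}=1$. Hence, by eq.(11) and the Cauchy–Schwarz inequality,
$$K-Q=O\big(E[(T+M\|Z\|_{op}^2)\mathbf 1_{\mathcal A^c}]\big)=O\big(L^2e^{-s^2/800}\big).\tag{18}$$

Integrate the second equation of (14) from zero, using Lemma 3 and eq.(18). We get
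$$u(\tau)=\tau^2J(\Theta)+O\big(L^2s^{-2}e^{-s^2/800}\big).$$
By eq.(10), $R_{\mathbb C}-S=3u-4(K-Q)$. Therefore
$$R_{\mathbb C}(\Theta/\tau)=S+3\tau^2J(\Theta)+O(1)\qquad(0<\tau\le6/5).$$
This proves the first assertion. The second follows from Lemma 5 with $h=\gamma/5$, since $J(\Theta)\le S$ and $\gamma S\ge1$. ∎

In the scaling of Proposition 1, $s_k^2=Nc_k^2/\sigma^2$, where $c_k$ are the singular values of $C\Sigma^{1/2}$. The leading terms of the generalization error in Theorem 3 are then
$$\frac{\sigma^2}NH(L+M-H)+\frac{3\sigma^4}{N^2}(L-H)(M-H)\sum_{k=1}^H\frac1{c_k^2}.$$
When $H$, $M-H$ and all $s_k^2$ are proportional to $L$, the two terms have the same order, and the remainder is negligible against both.

## V. CONCLUDING REMARKS

The zero target is a local minimum of the generalization error of a real LNN, so the worst target is always a different one. In large real networks, the worst error is at most $5/2+o(1)$ times the regular value, for any number of hidden units. The factor $5/2$ is approached by square networks with few hidden units, at targets on the threshold of detectability.

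Two questions remain. We proved $R_{\max}\le5S/2$ without an error term only for complex networks, and the error term of Theorem 2 is small only for very large $L$. The direct proof does not carry over to real networks, because $\mathcal LF=0$ in eq.(9) fails for real rotations and the eigenvalue density has only a simple zero. Also, eq.(17) is only an upper bound, and we have not determined the worst target when $0<\beta<1$.
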